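# DECOY: A Black-Box Reduction for Cooperative Bandits with Heterogeneous and Interfering Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative stochastic bandits in which $m$ agents may have different reward distributions, may collide or otherwise interfere, and share a general monotone welfare objective. The queuing reduction of Howson, Filippi and Pike-Burke extends any single-agent algorithm to a network of identical agents that do not interfere. We show that the general problem also reduces to a single-agent problem, and that two arms suffice. Our first reduction transfers finite-time guarantees and attains the minimax rate without logarithmic factors. Our second reduction is asymptotically exact. Given any asymptotically optimal two-armed algorithm for a regular reward model, it attains the Graves–Lai constant of the multi-agent problem on every connected network. It never evaluates a likelihood. Instead, we prove that the time for which the algorithm can run without requesting another reward behaves like a likelihood ratio. As consequences, we obtain asymptotically optimal multi-agent algorithms for nonparametric and heavy-tailed rewards, and we attain the exact centralised constant in heterogeneous multi-player bandits where collisions are the only means of communication.

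## 1 Introduction

The theory of single-agent stochastic bandits is organised by reward model. For Bernoulli, Gaussian, bounded and heavy-tailed rewards, there are algorithms whose regret is optimal down to the leading constant. Each rests on concentration inequalities particular to its model.

Multi-agent problems vary in a second way. Devices that share a radio spectrum see different channel qualities, interfere when they use the same channel, and may care about fairness as well as throughput. Each combination of a reward model and a form of interaction has typically needed its own algorithm. Howson et al. (2024) separated these two concerns for identical agents that do not interfere. In their algorithm, QuACK, a leader runs any single-agent algorithm on queued rewards and the followers copy its actions. However, copying fails once the agents differ or collide.

We ask whether the separation holds in general. There are two obstacles. Firstly, a bandit algorithm only reveals which arm it prefers, whereas the best joint action depends on the sizes of the means. For example, $0.9+0.2>0.6+0.4$ but $0.7+0.2<0.6+0.4$, although the four means have the same order in both cases.

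Secondly, an optimal network must pool inconclusive evidence. Suppose that there are two joint actions with gap $\Delta$, each drawing from its own $m$ unit-variance Gaussians. Adding up separate confidence bounds costs about $2m^2\ln(n)/\Delta$, while the optimal regret is about $2m\ln(n)/\Delta$. An exact reduction must therefore extract the *strength* of the evidence from an algorithm that it cannot inspect.

We overcome both obstacles by running the algorithm against simulated arms with known means, which we call *decoys*.

### 1.1 Related Work

*Black-box reductions* based on queues originate in work on delayed feedback (Joulani et al., 2013; Mandel et al., 2015). Howson et al. (2024) brought them to cooperative bandits, and we use their simulation idea throughout. Qiu et al. (2026) give a black-box approach to distributed adversarial bandits. In these works, the input algorithm and the network seek the same best arm. Our input algorithm never sees a joint action or the objective.

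*Multi-player bandits* with collisions are surveyed by Boursier and Perchet (2024). For identical players with Bernoulli rewards, Wang et al. (2020) attain the optimal centralised constant. For heterogeneous players, Shi et al. (2021) obtain regret $O(m^2k\ln(n)/\Delta)$. This matches the order of the centralised upper confidence bound algorithm (Kveton et al., 2015), but not the optimal constant. We use the idea of sending bits through collisions, due to Boursier and Perchet (2019).

*Optimal constants* for general centralised problems were characterised by Graves and Lai (1997). They are attained in parametric models by Combes et al. (2017) and Cuvelier et al. (2021), and under covering and likelihood-ratio conditions by Dong and Ma (2023) and Wagenmaker and Foster (2023). These algorithms compute with the likelihoods or divergences of the model. We borrow the pattern of estimating, planning and verifying from Lattimore and Szepesvári (2017) and Dong and Ma (2023). Playing the candidate for a long time before verifying it appears in Jin et al. (2021).

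Calibrating an arm against known alternatives goes back to Gittins (1979), and multiplying independent e-values is standard (Vovk and Wang, 2021). Abbasi-Yadkori et al. (2012) derive confidence sets from online prediction algorithms. Our starting point is only the expected regret of a stochastic bandit algorithm.

### 1.2 Contributions

- We give a finite-time reduction, DECOY-Index. Theorem 1 bounds its group regret by an integral of the two-armed guarantees of its input, plus an additive graph-dependent term.
- We give an exact reduction, DECOY-Test. Theorem 2, our main result, shows that in a regular reward model the optimal constant is attainable for *every* multi-agent problem with strictly monotone welfare if and only if it is attainable for one agent with two arms.
- Section 4 gives two consequences that are, to our knowledge, new:
  - Asymptotically optimal algorithms for arbitrary constraints and nonlinear welfare, under bounded or heavy-tailed rewards.
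  - The exact centralised constant for heterogeneous multi-player bandits with collision sensing and no messages.

## 2 Problem Setting

There is a set $V$ of $m$ agents, a set $\mathcal A$ of $k$ actions, and a known horizon $n$. In round $t$, the agents play a joint action $x_t$ from a known set $\mathcal X\subseteq\mathcal A^V$, observe their own rewards, and communicate with their neighbours.

Rewards come from a set $\mathcal E$ of $q$ *sources*. For each joint action $x$, a known rule assigns each agent either a source to draw from or the reward zero. Let $\ell_{xe}$ be the number of agents that draw from $e$ under $x$, so that $\sum_e\ell_{xe}\le m$, and let $\mathcal E_x=\{e:\ell_{xe}>0\}$. Every source lies in some $\mathcal E_x$. For example:

- **Identical agents.** The sources are the actions. This is the setting of QuACK.
- **Heterogeneous agents with collisions.** Agent $v$ draws from the source $(v,a)$ if it is alone on action $a$, and receives zero otherwise.
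- **Degraded rewards.** Agent $v$ draws from the source $(v,a,j)$ if it is one of $j$ agents on action $a$.

**Assumption 1.** Each source $e$ has an unknown distribution $P_e$, with mean $\mu_e$, in a model $\mathcal P$ of distributions with finite means. Every draw is independent of all other draws. For each $\theta$ in the set $\Theta$ of means of $\mathcal P$, the agents can simulate some $Q_\theta\in\mathcal P$ with mean $\theta$.

The distributions $Q_\theta$ are the decoys. For bounded or heavy-tailed rewards, point masses suffice.

**Assumption 2.** The communication graph is connected, has diameter $d$, and carries a message across one edge per round.

### 2.1 Measuring Performance

The welfare of $x$ is $w_x(\mu)$, where $w_x$ is a known function that depends only on the coordinates in $\mathcal E_x$. Examples are the sum, the product and the minimum of the agents' expected rewards. Let $\star$ be an optimal joint action, let $\Delta_x=w_\star(\mu)-w_x(\mu)$, and let $\Delta_{\min}$ be the smallest positive gap. The group regret is
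$$R_G(n)=\mathbb E\sum_{t=1}^n\Delta_{x_t}.$$

The input to our reductions is a two-armed algorithm $\pi$, which may be told its horizon $s$. We write $S_\pi(s;P,Q)$ for its regret on arms $P$ and $Q$, maximised over the two orders of the arms. Let $\mu(P)$ denote the mean of $P$, and define
$$K(P,\theta)=\inf\{\mathrm{KL}(P,P'):P'\in\mathcal P,\ \mu(P')>\theta\},\qquad K_e=K(P_e,\cdot).$$
Following Lai and Robbins (1985) and Burnetas and Katehakis (1996), we call $\pi$ *asymptotically optimal* if, for all $P,Q\in\mathcal P$ with $\mu(P)<\mu(Q)$,
$$\limsup_{s\to\infty}\frac{S_\pi(s;P,Q)}{\ln s}\le\frac{\mu(Q)-\mu(P)}{K(P,\mu(Q))}.\tag{1}$$
We assume no rate of convergence and no uniformity in $P$ and $Q$. Only our asymptotic results use the next assumption.

**Assumption 3.** The model is *regular*: $\Theta$ is an open interval and, for every $P\in\mathcal P$, the function $K(P,\cdot)$ is finite and continuous on $\Theta$, is positive above $\mu(P)$, and tends to infinity at $\sup\Theta$. Furthermore, each $w_x$ is continuous and strictly increasing in every coordinate in $\mathcal E_x$.

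The function $K(P,\cdot)$ is then nondecreasing and vanishes up to $\mu(P)$. Section 4 verifies regularity for the standard models.

To define the optimal constant, take a joint action $y$, means $\nu$ for the sources in $\mathcal E_y$, and functions $g_e:\Theta\to[0,\infty)$. Let
$$\mathrm{Alt}(y,\nu)=\{\lambda\in\Theta^{\mathcal E}:\lambda=\nu\text{ on }\mathcal E_y,\ \ w_x(\lambda)\ge w_y(\lambda)\text{ for some }x\ne y\},$$
$$\Gamma(y,\nu,g)=\inf_{\lambda\in\mathrm{Alt}(y,\nu)}\sum_{e\notin\mathcal E_y}g_e(\lambda_e),$$
where $\inf\emptyset=\infty$. An allocation $\alpha\ge0$ over joint actions samples source $e$ at rate $\beta_e(\alpha)=\sum_x\alpha_x\ell_{xe}$. When $\star$ is the unique optimum, the Graves–Lai constant is
$$c=\inf\Big\{\sum_{x\ne\star}\alpha_x\Delta_x:\ \alpha\in[0,\infty)^{\mathcal X\setminus\{\star\}},\ \ \Gamma\big(\star,\mu,(\beta_e(\alpha)K_e)_e\big)\ge1\Big\}.\tag{2}$$

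**Proposition 1.** Under Assumptions 1 and 3, consider any algorithm, even a centralised one, whose regret is $o(n^\gamma)$ for every $\gamma>0$ in every environment. Then $\liminf_n R_G(n)/\ln n\ge c$ in every environment with a unique optimum.

This is the bound of Graves and Lai (1997). Appendix A.1 recalls its proof in our notation.

## 3 A Black-Box Reduction

Each source has a queue that holds its rewards, ordered by round and then by agent. By Assumption 1, we may generate these in advance as independent i.i.d. sequences, which the agents uncover as they play (Lattimore and Szepesvári, 2020, Section 4.6). Reading an entry does not remove it.

A *trial* of source $e$ against $\theta$ is a run of $\pi$ whose first arm reads successive entries of the queue and whose second arm is simulated from $Q_\theta$. Each trial has its own independent random seed and decoy samples. Let $T$ be the number of entries it would read from the infinite queue. We use two facts:

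- A trial has exactly the law of $\pi$ playing the arms $P_e$ and $Q_\theta$.
- Whether $T\le N$ can be decided from the first $N$ entries, by running the trial until it finishes or requests entry $N+1$.

Trials are computations, so they incur no regret.

### 3.1 Message-Passing Protocol

As in QuACK, rewards travel to a leader along a shortest path tree, and instructions travel back. Let $D=2d+1$. The leader can compute $x_t$ from all rewards of rounds up to $t-D$ and deliver it to every agent before round $t$. Decisions that use no rewards are announced when the tree is built.

### 3.2 Transferring Finite-Time Guarantees

Suppose that $\mu\in[0,1]^{\mathcal E}$, that $(0,1)\subseteq\Theta$, and that
$$w_x(\lambda)-w_x(\lambda')\le\sum_e\ell_{xe}(\lambda_e-\lambda'_e)_+\qquad\text{for all }\lambda,\lambda'\in[0,1]^{\mathcal E}.\tag{3}$$
The sum, product and minimum all satisfy (3). Our first reduction lets each decoy vote on whether a source is still worth sampling.

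**Algorithm 1 (DECOY-Index).** Let $h=\lceil mn/q\rceil$, and use the $n$ decoy means $(i-\frac12)/n$ for $i=1,\dots,n$.

1. For each source $e$, decoy mean $\theta$ and $j\ge1$, create a trial with horizon $2h$ that starts reading at entry $(j-1)h+1$. Let $T_j$ be the number of entries it reads. Its *verdict* is $1\{T_j\ge h\}$.
2. Suppose the queue of $e$ holds $N$ rewards. If $N<h$, then $\theta$ votes $1\{T_1>N\}$. Otherwise, it votes $1$ if at least half of the first $\lfloor N/h\rfloor$ verdicts are $1$, and votes $0$ if not.
3. Let $U_e$ be the average of the $n$ votes, using rewards up to round $t-D$. Play $x_t\in\arg\max_x w_x(U)$.

We describe the guarantee of $\pi$ by any nonincreasing function $f\ge0$, equal to zero on $(1,\infty)$, such that
$$S_\pi(2h;P_e,Q_\theta)\le|\mu_e-\theta|\,f(|\mu_e-\theta|)$$
for every source $e$ and decoy mean $\theta\ne\mu_e$. Thus $f$ bounds the expected number of plays of the worse arm. The algorithm does not need to know $f$. Let $N_e(t)$ count the draws from $e$ up to round $t$, and let $\bar\ell=\max_{x,e}\ell_{xe}$.

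**Lemma 1.** Fix $e$ and a decoy mean $\theta\ne\mu_e$, and let $p=f(|\mu_e-\theta|)/h$.

- (a) If $\theta<\mu_e$, the probability that $\theta$ ever votes $0$ is at most $16p$.
- (b) If $\theta>\mu_e$, the expected number of draws from $e$ in rounds for which $\theta$ votes $1$ is at most $15hp+16p\,\mathbb E[N_e(n)]+\bar\ell D$.

*Proof.* See Appendix A.2. ∎

**Theorem 1.** Let $C_G=q\bar\ell D+4m$. Under Assumptions 1 and 2 and the conditions of this subsection, DECOY-Index satisfies both
$$R_G(n)\le47q\int_0^\infty f(\delta)\,d\delta+C_G\qquad\text{and}\qquad R_G(n)\le94q\int_{\Delta_{\min}/(4m)}^\infty f(\delta)\,d\delta+2C_G.$$

*Proof.* Fix $\epsilon\ge0$ and let $J=\int_\epsilon^\infty f$. Call $\theta$ *far* from $\mu_e$ if $|\theta-\mu_e|\ge\epsilon+1/n$. Since $f$ is nonincreasing, the sum of $f(|\theta-\mu_e|)/n$ over the far decoy means on either side of $\mu_e$ is at most $J$.

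Let $O_e^+(t)$ be the fraction of decoy means that are far above $\mu_e$ and vote $1$ for round $t$. Let $O_e^-(t)$ be the fraction that are far below and vote $0$. Counting the remaining decoy means gives
$$U_e-\mu_e\le\epsilon+\tfrac2n+O_e^+(t),\qquad\mu_e-U_e\le\epsilon+\tfrac2n+O_e^-(t).$$
Since $w_{x_t}(U)\ge w_\star(U)$, condition (3) yields
$$(\Delta_{x_t}-2m\epsilon)_+\le\frac{4m}n+\sum_e\ell_{x_te}O_e^+(t)+\sum_e\ell_{\star e}O_e^-(t).$$
We sum over $t$ and apply Lemma 1 to each far decoy mean. Using $\sum_eN_e(n)\le mn\le qh$,
$$\mathbb E\sum_{t=1}^n(\Delta_{x_t}-2m\epsilon)_+\le4m+\Big(15q+\frac{16mn}h\Big)J+q\bar\ell D+\frac{16mn}hJ\le47qJ+C_G.$$
Taking $\epsilon=0$ gives the first bound. For $\epsilon=\Delta_{\min}/(4m)$, we have $(\Delta_x-2m\epsilon)_+\ge\Delta_x/2$ for every $x$, which gives the second. ∎

### 3.3 Transferring Asymptotic Optimality

An index treats each source separately. To pool evidence, we measure how long $\pi$ can run before it needs another reward. For $n\ge3$, set
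$$L=\ln n,\qquad b=\lceil L^{1/3}\rceil,\qquad H=b\lceil2L\rceil,$$
and let $\bar s$ be the smallest power of two that is at least $n^2$.

**Waiting times.** Given a queue and a decoy mean $\theta$, consider one trial for each horizon $s\in\{1,2,4,\dots\}$, all reading from the start of the queue. Let $T^\theta(s)$ be the number of entries read by the trial with horizon $s$. For $N\ge1$, define
$$W^\theta(N)=\max\{s\in\{1,2,4,\dots,\bar s\}:T^\theta(s)\le N\}.$$
This is at least one, is nondecreasing in $N$, and can be computed from $N$ rewards.

**Evidence.** Fix distinct points $\theta_1,\theta_2,\dots$ that are dense in $\Theta$, and let $z_i=\ln W^{\theta_i}(N)$. For $i=1,\dots,b$ in turn, let $\bar z_i$ be the number closest to $z_i$ for which $\theta_j\mapsto\bar z_j$, $j\le i$, is nondecreasing. The *evidence function* of the $N$ rewards is
$$Z(\lambda)=\max\{\bar z_i:i\le b,\ \theta_i\le\lambda\},\qquad\max\emptyset=0.$$
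It measures the evidence against the mean being as large as $\lambda$. Under this construction, later decoys cannot overrule earlier ones. This is why we need no uniformity in (1).

**Estimates and sweeps.** The median of $j$ numbers means the $\lceil j/2\rceil$-th smallest. To *estimate* a mean from $jb$ rewards, split them into $j$ blocks of size $b$, take the median of the block averages, and round it to the nearest of $\theta_1,\dots,\theta_b$. A *sweep* plays a fixed list of at most $q$ joint actions that together draw from every source.

**Algorithm 2 (DECOY-Test).** Each phase starts with empty queues and new trials. Phases 1, 2 and 4 use only the first $b^2$, $H$ and $H$ entries of each queue, respectively.

1. **Pilot.** Make $b^2$ sweeps and estimate the means by $\hat\mu$. Split each queue into $b$ blocks of size $b$, and let $\hat K_e$ be the pointwise median of their evidence functions, divided by $b$. Choose a candidate $y\in\arg\max_xw_x(\hat\mu)$. Let $\hat\alpha$ be a feasible point of (2) whose cost is within $1/b$ of the infimum, where $\star$, $\mu$ and $K_e$ are replaced by $y$, $\hat\mu$ and $\hat K_e$, including in the gaps. If there is no feasible point, set $\hat\alpha=0$.
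2. **Candidate.** Play $y$ for $H$ rounds, and estimate the means on $\mathcal E_y$ by $\nu$.
3. **Test.** Play each $x\ne y$ for $\min\{\lceil\hat\alpha_xL\rceil,H\}$ rounds, and then start sweeping. After a total of $1,2,4,\dots,2^{\lceil\log_2H\rceil}$ sweeps, compute the evidence functions $Z=(Z_e)_e$ of the queues. Play $y$ for all remaining rounds as soon as
$$\Gamma(y,\nu,Z)\ge L+\sqrt L.\tag{4}$$
4. **Fallback.** If (4) never holds, make $H$ sweeps, estimate all means, and play the estimated best joint action for all remaining rounds.

The leader makes $O(\ln L)$ decisions. Before each one takes effect, the agents spend $D$ rounds on a fixed joint action and discard the rewards.

### 3.4 Theoretical Analysis

Throughout this subsection, Assumptions 1–3 hold and $\pi$ satisfies (1). Implied constants may depend on the problem, the environment and $\pi$, but not on $n$.

Our key lemma says that $W$ has the two properties we need from a likelihood ratio. Its expectation is small when the source is better than the decoy. Otherwise, it grows at the best possible exponential rate.

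**Lemma 2.** Let the queue have distribution $P\in\mathcal P$, fix $\theta\in\Theta$, and write $K=K(P,\theta)$. Horizons $s$ range over powers of two.

- (a) If $\theta<\mu(P)$, then $\mathbb E[W^\theta(N)]\le2N+O(L^2)$, uniformly in $N$.
- (b) For every $\epsilon>0$, the probability that $T^\theta(s)\le N$ for some $s\ge e^{(K+\epsilon)N}$ tends to zero as $N\to\infty$.
- (c) If $\theta>\mu(P)$, then $T^\theta(s)/\ln s$ converges to $1/K$ in mean as $s\to\infty$.

*Proof.* (a) If $s\ge2N$ and $T^\theta(s)\le N$, then the trial plays its worse arm at least $s/2$ times. By (1) and Markov's inequality, there is a constant $C=C(P,\theta)$ with
$$\mathbb P(T^\theta(s)\le N)\le\frac{C\ln(2s)}s\qquad\text{for all }s\ge2N.\tag{5}$$
Now $W^\theta(N)\le2N+\sum_{2N\le s\le\bar s}s\,1\{T^\theta(s)\le N\}$. The sum has $O(L)$ terms, each with expectation $O(L)$.

(b) We use the change of measure of Lai and Robbins (1985). Choose $P'\in\mathcal P$ with $\mu(P')>\theta$ and $\mathrm{KL}(P,P')<K+\epsilon/2$. The event $F$ in question depends only on the first $N$ rewards and the independent randomness of the trials. Applying (5) to $P'$ and summing over powers of two gives $\mathbb P'(F)=O(Ne^{-(K+\epsilon)N})$. Let $\Lambda_N$ be the log-likelihood ratio of $P$ to $P'$ on those $N$ rewards. Then
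$$\mathbb P(F)\le\mathbb P\big(\Lambda_N>(K+\epsilon/2)N\big)+e^{(K+\epsilon/2)N}\,\mathbb P'(F).$$
Both terms vanish, the first by the law of large numbers.

(c) Let $X_s=T^\theta(s)/\ln s-1/K$. Applying (b) with $N=\lfloor\ln(s)/(K+\epsilon)\rfloor$, for each $\epsilon>0$, shows that the negative part $X_s^-$ tends to zero in probability. It is bounded, so $\mathbb E[X_s^-]\to0$. By (1), $\limsup\mathbb E[X_s]\le0$. Hence $\mathbb E|X_s|=\mathbb E[X_s]+2\mathbb E[X_s^-]\to0$. ∎

The next three lemmas show that the commitment is safe, that the plan is nearly optimal, and that little extra sampling is needed. For rates $\beta=(\beta_e)_{e\notin\mathcal E_\star}$, write $I(\beta)=\Gamma(\star,\mu,(\beta_eK_e)_e)$.

**Lemma 3.** In every environment, DECOY-Test commits to a suboptimal joint action with probability $o(1/n)$.

**Lemma 4.** If the optimum is unique, then $c<\infty$. For each $\epsilon\in(0,1)$, with probability $1-O(2^{-b})$,
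$$y=\star,\qquad\sum_{x\ne\star}\hat\alpha_x\Delta_x\le c+\epsilon,\qquad I(\beta(\hat\alpha))\ge1-\epsilon.$$

**Lemma 5.** If the optimum is unique, the total number $\Sigma$ of sweeps in Phases 3 and 4 satisfies $\mathbb E[\Sigma]=o(L)$.

*Proofs.* See Appendices A.3–A.6. ∎

**Theorem 2.** Under Assumptions 1–3, let $\pi$ be any asymptotically optimal two-armed algorithm. Then DECOY-Test has regret $O(\ln^{4/3}n)$ in every environment. In every environment with a unique optimum,
$$\lim_{n\to\infty}\frac{R_G(n)}{\ln n}=c.$$

*Proof.* The algorithm commits within $O(H)$ rounds. By Lemma 3, the remaining rounds contribute $o(1)$ to the regret. This proves the first claim, so Proposition 1 applies and gives $\liminf R_G(n)/L\ge c$.

For the upper bound, fix $\epsilon\in(0,1)$. The rounds before the commitment contribute as follows:

- The pilot and the rounds spent waiting for messages cost $O(b^2+\ln L)=o(L)$.
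- On the event of Lemma 4, Phase 2 costs nothing and the planned plays cost at most $(c+\epsilon)L+O(1)$. The complement of that event adds $O(2^{-b}H)=o(1)$.
- The remaining sweeps cost $O(\mathbb E[\Sigma])=o(L)$, by Lemma 5.

Thus $\limsup R_G(n)/L\le c+\epsilon$, and $\epsilon$ was arbitrary. ∎

For one agent with two arms, $c$ equals the right-hand side of (1). The existence of an asymptotically optimal two-armed algorithm is therefore necessary, as well as sufficient, for attaining $c$ in all problems.

## 4 Instances of DECOY

### 4.1 Bounded Rewards

For two arms with rewards in $[0,1]$ and gap $\delta$, the MOSS algorithm has regret $O(\ln(e+s\delta^2)/\delta)$ at horizon $s$ (Audibert and Bubeck, 2010).

**Corollary 1.** For rewards in $[0,1]$ and any welfare satisfying (3), DECOY-Index with MOSS guarantees, with an absolute implied constant,
$$R_G(n)=O\Big(\min\Big\{\sqrt{qmn},\ \frac{qm\ln(e+mn)}{\Delta_{\min}}\Big\}+C_G\Big).$$

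*Proof.* Take $f(\delta)=\min\{2h,C\ln(e+h\delta^2)/\delta^2\}$ on $(0,1]$. Substituting $\delta=u/\sqrt h$ gives $\int_0^\infty f=O(\sqrt h)$. Also, $\int_\epsilon^\infty f\le C\ln(e+h)/\epsilon$. Apply Theorem 1, using $q\sqrt h\le\sqrt{qmn}+q$. ∎

For identical agents, the leading term is the minimax rate $\sqrt{kmn}$. For heterogeneous agents it is $m\sqrt{kn}$, which is optimal already for $m$ unrelated bandits. Upper confidence bound analyses of such Lipschitz objectives carry an extra factor of $\sqrt{\ln n}$ (Wang and Chen, 2017). Mirror descent removes this factor for linear objectives (Audibert et al., 2014).

### 4.2 Heavy-Tailed and Other Regular Models

Algorithms satisfying (1) are known for each model below.

| Model | $\Theta$ | Two-armed algorithm |
|---|---|---|
| Bernoulli | $(0,1)$ | Cappé et al. (2013) |
| Gaussian, unknown mean and variance | $\mathbb R$ | Cowan et al. (2018) |
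| All distributions on $[0,1]$ | $(0,1)$ | Honda and Takemura (2010) |
| All distributions with $\mathbb E\lvert X\rvert^{1+\varepsilon}\le B^{1+\varepsilon}$ | $(-B,B)$ | Agrawal et al. (2021) |

Here $\varepsilon,B>0$ are known, and point masses at the endpoints of $\Theta$ are excluded.

**Corollary 2.** In each of these models, DECOY-Test attains $R_G(n)/\ln n\to c$ whenever the optimum is unique. This holds for every set of joint actions, every pattern of interference, every continuous and strictly increasing welfare, and every connected network.

*Proof.* We only need to check regularity. Above the mean, $K(P,\theta)$ is the binary relative entropy in the first model. In the second, it is $\frac12\ln(1+(\theta-\mu(P))^2/\mathrm{Var}(P))$. Both have the required properties.

The last two models are convex. Mixing $P$ with a point mass above $\theta$ shows that $K(P,\theta)$ is finite. It is convex in $\theta$, and hence continuous on $\Theta$. In particular, its definition is unchanged if $>$ is replaced by $\ge$, as in some of the cited work.

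With the endpoint masses restored, these two models are weakly compact, and the mean is weakly continuous on them by uniform integrability. Relative entropy is weakly lower semicontinuous. Therefore $K(P,\theta)=0$ forces $\mu(P)\ge\theta$. Likewise, if $K(P,\cdot)$ were bounded, then $P$ would have finite relative entropy to the point mass at $\sup\Theta$. It would then equal that point mass, which is excluded. ∎

### 4.3 Multi-Player Bandits without Messages

Consider heterogeneous agents with collisions, where $k\ge m$, $\mathcal X=\mathcal A^V$, and the welfare is the total expected reward. There is no communication graph. Each agent knows $m$ and its own index in $\{1,\dots,m\}$, and observes only its own reward and whether it collided.

**Corollary 3.** Under Assumption 1, suppose that the model is regular and has an asymptotically optimal two-armed algorithm. Then these agents can attain $R_G(n)/\ln n\to c$ whenever the optimum is unique.

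*Proof.* Only agent $v$ draws from a source $(v,a)$, so it can run all trials for that source itself. With fixed tie-breaking, every decision of DECOY-Test is a deterministic function of the estimates and evidence functions.

An estimate takes one of $b$ values. Each function $Z_e$ or $b\hat K_e$ is determined by its values at $\theta_1,\dots,\theta_b$, which are multiples of $\ln2$ in $[0,\ln\bar s]$. It therefore suffices for each pair of agents to exchange $O(b\ln L)$ bits before each of the $O(\ln L)$ decisions.

The agents send these bits on a fixed schedule, one per round. Everyone plays the action matching their index, except that the sender plays the receiver's action to transmit a one. The receiver reads the bit from its collision indicator, and the rewards of these rounds are discarded. This adds $O(b\ln^2L)=o(\ln n)$ to the regret in Theorem 2. ∎

By Proposition 1, a central controller cannot improve on this constant.

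## 5 Conclusion

We have shown that the reward model and the interaction between agents can be treated separately in cooperative stochastic bandits. Given simulated decoys, a two-armed algorithm supplies everything that the network needs to know about the model, both for finite-time rates and for the exact asymptotic constant.

These two guarantees come from different algorithms, and attaining both with one reduction remains open. Theorem 2 gives no rate for its lower-order term, since we assume none for $\pi$. We have also made no attempt at computational efficiency: the reductions simulate many trials, and solving (2) may take time exponential in $m$. Finally, multiplying waiting times relies on independence across agents. An exact reduction for correlated rewards would need a different way to pool evidence.

## A Missing Proofs

We call the sources outside $\mathcal E_\star$ *free*. Raising free coordinates leaves $w_\star$ unchanged, so it preserves membership of $\mathrm{Alt}(\star,\nu)$.

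**Observation.** If the optimum is unique and $\lambda\in\mathrm{Alt}(\star,\mu)$, then strictly raising all free coordinates of $\lambda$ makes $\star$ strictly suboptimal.

Indeed, take $x\ne\star$ with $w_x(\lambda)\ge w_\star(\lambda)=w_\star(\mu)$. Since $w_x(\mu)<w_\star(\mu)$, the set $\mathcal E_x$ contains a free source, and $w_x$ is strictly increasing in that coordinate.

### A.1 Proof of Proposition 1

Suppose that the limit inferior is finite. Pass to a subsequence attaining it, along which the expected number of plays of each $x\ne\star$, divided by $\ln n$, converges to some $\alpha_x$. It suffices to show that $\alpha$ is feasible in (2).

Fix $\lambda\in\mathrm{Alt}(\star,\mu)$ and $\epsilon>0$. Replace each free $P_e$ by some $P'_e\in\mathcal P$ with mean above $\lambda_e$ and $\mathrm{KL}(P_e,P'_e)\le K_e(\lambda_e)+\epsilon$. By the observation, $\star$ is suboptimal in the new environment.

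Let $F$ be the event that $\star$ is played at least $n/2$ times. The hypothesis gives $\mathbb P(F^c)+\mathbb P'(F)\le n^{-1+o(1)}$. The Bretagnolle–Huber inequality and the chain rule (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) give
$$\mathbb P(F^c)+\mathbb P'(F)\ge\tfrac12\exp\Big(-\sum_{e\text{ free}}\mathbb E[N_e(n)]\,\mathrm{KL}(P_e,P'_e)\Big).$$
Hence $\sum_{e\text{ free}}\beta_e(\alpha)(K_e(\lambda_e)+\epsilon)\ge1$. Letting $\epsilon\to0$ proves feasibility. ∎

### A.2 Proof of Lemma 1

The verdicts depend on disjoint blocks of the queue, so they are independent. Call a verdict wrong if it differs from $1\{\mu_e>\theta\}$. A wrong verdict requires at least $h$ plays of the worse arm, so it has probability at most $p$.

Let $F_j$ be the event that at least half of the first $j$ verdicts are wrong. A union bound gives
$$\mathbb P(F_{2i-1})\le\tbinom{2i-1}{i}p^i\le4^{i-1}p^i,\qquad\mathbb P(F_{2i})\le\tbinom{2i}{i}p^i\le2\cdot4^{i-1}p^i.$$
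Therefore, when $p\le1/16$,
$$\sum_{j\ge1}(j+1)\mathbb P(F_j)\le p\sum_{i\ge1}(6i+2)4^{1-i}\le14p.\tag{6}$$

(a) A vote of $0$ at $N<h$ implies $F_1$. A vote of $0$ at $N\ge h$ implies $F_{\lfloor N/h\rfloor}$. The claim follows from (6) if $p\le1/16$, and is trivial otherwise.

(b) If $p>1/16$, the number of draws is at most $N_e(n)\le16pN_e(n)$. Otherwise, let
$$\tau=T_1+h\sum_{j\ge1}(j+1)1\{F_j\}.$$
We have $\mathbb E[T_1]\le hp$, so (6) gives $\mathbb E[\tau]\le15hp$. A vote of $1$ at queue length $N$ implies $N<\tau$. Thus every round $t$ with such a vote satisfies
$$N_e(t)\le N_e(t-D)+\bar\ell D\le\tau+\bar\ell D,$$
where $N_e(t)=0$ for $t\le0$. These rounds therefore contain at most $\tau+\bar\ell D$ draws from $e$. ∎

### A.3 Auxiliary Results

**The evidence function.** For $i\le b$ we have $Z(\theta_i)=\bar z_i$, and
$$\min\{z_j:j\le i,\ \theta_j\ge\theta_i\}\ \le\ Z(\theta_i)\ \le\ \max\{z_j:j\le i,\ \theta_j\le\theta_i\}.\tag{7}$$
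Indeed, if $\bar z_i>z_i$, then $\bar z_i=\bar z_j$ for some $j<i$ with $\theta_j<\theta_i$. The upper bound follows by induction, and the lower bound is symmetric.

**Lemma 6.** Fix $P\in\mathcal P$, an index $i$ and $\epsilon>0$. Let $K=K(P,\theta_i)$, and let $N=N_n\to\infty$. With probability tending to one:

- the evidence from $N$ rewards satisfies $Z(\theta_i)\le(K+\epsilon)N$;
- for every $N'\ge N$, the evidence from $N'$ rewards satisfies $Z(\theta_i)\ge\min\{(K-\epsilon)N,2L\}$.

*Proof.* By (7), and since $K(P,\cdot)$ and $W^\theta(\cdot)$ are nondecreasing, it suffices to prove both inequalities for $\ln W^\theta(N)$ at an arbitrary fixed $\theta$, with $K=K(P,\theta)$.

The upper bound is Lemma 2(b). The lower bound is trivial if $K\le\epsilon$. Otherwise, let $s$ be the smallest power of two with $\ln s\ge\min\{(K-\epsilon)N,2L\}$. Then $s\le\bar s$, $s\to\infty$, and $\ln s\le(K-\epsilon)N+\ln2$. By Lemma 2(c), $T^\theta(s)\le N$ with probability tending to one, in which case $W^\theta(N)\ge s$. ∎

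**Medians.** Suppose that each of $j$ independent variables lies in a given interval with probability at least $15/16$. Their median leaves the interval only if at least half of them do, which has probability at most $2^j16^{-j/2}=2^{-j}$.

Fix $\delta>0$. For large $n$, a block average is within $\delta/3$ of $\mu_e$ with probability at least $15/16$, by the law of large numbers. Also, some $\theta_i$ with $i\le b$ is within $\delta/3$ of $\mu_e$. Hence an estimate from $j$ blocks errs by more than $\delta$ with probability at most $2^{-j}$. This probability is $2^{-b}$ in Phase 1. In Phases 2 and 4, it is at most $2^{-2L}=o(1/n)$.

**A neighbourhood of the environment.** Choose $\delta_0>0$ such that the closed box of radius $\delta_0$ around $\mu$ lies in $\Theta^{\mathcal E}$, and $w_\star>w_x$ on this box for every suboptimal $x$. Choose $i_0$ such that $\theta_1,\dots,\theta_{i_0}$ include, for every $e$, points
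$$\theta_e^-\in(\mu_e-\delta_0,\mu_e),\qquad\theta_e^+\in(\mu_e,\mu_e+\delta_0).$$
We take $n$ large enough that $b\ge i_0$. If the optimum is unique and $\nu$ is within $\delta_0$ of $\mu$ on $\mathcal E_\star$, then
$$\text{every }\lambda\in\mathrm{Alt}(\star,\nu)\text{ has a free coordinate with }\lambda_e>\theta_e^+.\tag{8}$$
Otherwise, raising each free coordinate to $\theta_e^+$ would give a member of $\mathrm{Alt}(\star,\nu)$ inside the box.

**Stability.** The function $I$ is nondecreasing, and $I(t\beta)=tI(\beta)$ for $t>0$. The next lemma controls $\Gamma$ when its inputs are approximate.

**Lemma 7.** Suppose that the optimum is unique. Let $\nu^j\to\mu$ on $\mathcal E_\star$, let $g_e^j\ge0$ be nondecreasing functions, and let $\beta\ge0$. Below, $e$ ranges over the free sources.

- (a) If $\limsup_jg_e^j(\theta_i)\le\beta_eK_e(\theta_i)$ for all $e$ and $i$, then $\limsup_j\Gamma(\star,\nu^j,g^j)\le I(\beta)$.
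- (b) If $\beta_e>0$ and $\liminf_jg_e^j(\theta_i)\ge\min\{\beta_eK_e(\theta_i),2\}$ for all $e$ and $i$, then $\liminf_j\Gamma(\star,\nu^j,g^j)\ge\min\{I(\beta),2\}$.

*Proof.* (a) There is nothing to prove if $\mathrm{Alt}(\star,\mu)$ is empty. Otherwise, take any member $\lambda$ and raise each free coordinate to a slightly larger point $\lambda'_e$ of the dense sequence. By the observation and continuity of the welfare, $(\nu^j,\lambda')\in\mathrm{Alt}(\star,\nu^j)$ for large $j$. The limit superior is thus at most $\sum_e\beta_eK_e(\lambda'_e)$. Let $\lambda'\to\lambda$, and take the infimum over $\lambda$.

(b) We may assume that the limit inferior is finite, and pass to a subsequence attaining it. Choose $\lambda^j\in\mathrm{Alt}(\star,\nu^j)$ within $1/j$ of the infimum. Along a further subsequence, $\max\{\lambda^j_e,\mu_e\}$ converges to some $\lambda_e\in[\mu_e,\sup\Theta]$ for every free $e$. Set $K_e(\sup\Theta)=\infty$. We claim that
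$$\liminf_jg_e^j(\lambda_e^j)\ge\min\{\beta_eK_e(\lambda_e),2\}.$$
If $\lambda_e=\mu_e$, the right-hand side is zero. Otherwise, $\lambda_e^j$ eventually exceeds any fixed $\theta_i<\lambda_e$. The claim then follows from monotonicity of $g_e^j$, by letting $\theta_i$ increase to $\lambda_e$.

Summing over $e$, the limit inferior of $\Gamma$ is at least $\min\{\sum_e\beta_eK_e(\lambda_e),2\}$. This equals $2$ if some $\lambda_e=\sup\Theta$. Otherwise, monotonicity and continuity of the welfare show that $\lambda$, extended by $\mu$ on $\mathcal E_\star$, lies in $\mathrm{Alt}(\star,\mu)$. The sum is then at least $I(\beta)$. ∎

### A.4 Proof of Lemma 3

Except with probability $o(1/n)$, all estimates in Phases 2 and 4 are within $\delta_0$ of the true means. On this event, Phase 4 can only select an optimal joint action.

It remains to consider a commitment to a suboptimal $y$ in Phase 3. No queue in that phase exceeds the deterministic length $\bar N=m(|\mathcal X|+2q)H$. Using the queues and trials of Phase 3, define
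$$Y_e=\sum_{i\le i_0:\ \theta_i<\mu_e}W_e^{\theta_i}(\bar N).$$
These variables are independent and at least one. Lemma 2(a) gives $\mathbb E[Y_e]=O(L^2)$. By (7), we have $Z_e(\theta_e^-)\le\ln Y_e$ at every check.

Consider the vector equal to $\nu$ on $\mathcal E_y$ and to $\theta_e^-$ elsewhere. It lies in the box around $\mu$, where $\star$ beats $y$, so it belongs to $\mathrm{Alt}(y,\nu)$. Therefore (4) implies $\prod_eY_e\ge ne^{\sqrt L}$. By independence and Markov's inequality, this has probability
$$O(L^{2q})\,e^{-\sqrt L}/n=o(1/n).\qquad∎$$

### A.5 Proof of Lemma 4

By (8), $I(\beta)\ge\min_{e\text{ free}}\beta_eK_e(\theta_e^+)$. Any sufficiently large allocation is therefore feasible, and $c<\infty$.

Call the pilot *$\delta$-accurate* if $b\ge1/\delta$ and, for all $e$ and all $i\le1/\delta$,
$$|\hat\mu_e-\mu_e|\le\delta,\qquad|\hat K_e(\theta_i)-K_e(\theta_i)|\le\delta.$$
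Apply Lemma 6 with $N=b$, noting that $L/b\to\infty$, and then the bound on medians. For fixed $\delta$, the pilot is $\delta$-accurate with probability $1-O(2^{-b})$. It suffices to show that, for some $\delta$, accuracy implies all three conclusions.

Suppose not, and take a sequence of $(1/j)$-accurate pilots that each violate a conclusion. For large $j$ we have $y=\star$, and the estimated gaps converge to the true gaps.

Take a nearly optimal feasible allocation, scale it up slightly, and add a small constant to each coordinate. This gives an allocation $\alpha$ with cost below $c+\epsilon$, with $\beta_e(\alpha)>0$ for all free $e$, and with $I(\beta(\alpha))>1$. By Lemma 7(b), it is feasible for the estimated programme when $j$ is large.

The estimated cost of $\hat\alpha^j$ thus exceeds that of $\alpha$ by at most $1/j$. Since all gaps are positive, the allocations $\hat\alpha^j$ are bounded, and their true cost is eventually below $c+\epsilon$.

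Pass to a subsequence with $\hat\alpha^j\to\alpha'$. Each $\hat\alpha^j$ is feasible for its estimated programme, so Lemma 7(a) gives $I(\beta(\alpha'))\ge1$. Eventually $\hat\alpha^j\ge(1-\epsilon)\alpha'$ in every coordinate, and so $I(\beta(\hat\alpha^j))\ge1-\epsilon$. All three conclusions then hold, which is a contradiction. ∎

### A.6 Proof of Lemma 5

We show that $\Sigma/L\to0$ in probability, and then pass to expectations.

**Convergence in probability.** Fix $\eta>0$. Let $A\ge1$ bound every $\beta_e(\alpha)$ over allocations of cost at most $c+1$. Choose $\epsilon\in(0,1)$ with $(1+\eta/A)(1-\epsilon)>1$.

On the event of Lemma 4, let $\beta'_e$ be the multiple of $\eta$ in $[\beta_e(\hat\alpha)+\eta,\ \beta_e(\hat\alpha)+2\eta)$. Then $\beta'$ is positive and $\beta'\ge(1+\eta/A)\beta(\hat\alpha)$, so $I(\beta')>1$. Moreover, $\beta'$ lies in a finite set that does not depend on $n$.

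Since $H/L\to\infty$, for large $n$ the cap on planned plays is inactive, and some check is scheduled after between $2\eta L$ and $4\eta L$ sweeps. If that check is reached, each free queue holds at least $\beta'_eL$ rewards.

For each of the finitely many possible $\beta'$, there is a $\delta>0$ with the following property. If $\nu$ is within $\delta$ of $\mu$ on $\mathcal E_\star$, and nondecreasing functions $g_e\ge0$ satisfy
$$g_e(\theta_i)\ge\min\{\beta'_eK_e(\theta_i),2\}-\delta\qquad\text{for all free }e\text{ and }i\le1/\delta,$$
then $\Gamma(\star,\nu,g)\ge1+\delta$. Otherwise, counterexamples with $\delta=1/j$ would contradict Lemma 7(b).

Apply Lemma 6 with $N=\lceil\beta'_eL\rceil$, together with a union bound over $\beta'$, $e$ and $i$. With probability tending to one, $\nu$ and $g=Z/L$ meet these conditions at the check above. Since $(1+\delta)L\ge L+\sqrt L$ for large $n$, the test (4) then succeeds. Hence $\mathbb P(\Sigma>4\eta L)\to0$.

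**Passing to expectations.** Using the trials of Phase 3, let
$$T^*=\max\{T_e^{\theta_i}(\bar s):e\in\mathcal E,\ i\le i_0,\ \theta_i>\mu_e\}.$$
By Lemma 2(c) and $\ln(\bar s)/L\to2$, the sequence $T^*/L$ is uniformly integrable.

Let $F$ be the event that $y=\star$ and $\nu$ is within $\delta_0$ of $\mu$ on $\mathcal E_\star$, so that $\mathbb P(F^c)=O(2^{-b})$. At any check after at least $T^*$ sweeps, (7) gives $Z_e(\theta_e^+)\ge\ln\bar s\ge2L$ for every $e$. On $F$, property (8) then implies (4).

The checks occur at powers of two. On $F$, the $H$ sweeps of Phase 4 are made only if $T^*>2^{\lceil\log_2H\rceil}$. Thus $\Sigma\le1+2T^*$ on $F$.

It follows that $\Sigma\,1\{F\}/L$ is uniformly integrable. It tends to zero in probability, so its expectation tends to zero. Finally, $\Sigma\le3H$ always, which gives $\mathbb E[\Sigma\,1\{F^c\}]=O(2^{-b}H)=o(1)$. ∎
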